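# Fitting Noise at No Cost: A Sharp Threshold for Empirical Risk Minimization under Fourier Decay

Claude

*Autonomous unpublished manuscript*

## Abstract

We study empirical risk minimization with the square loss over all functions whose Fourier coefficients are bounded by a given envelope. Hu and Simchi-Levi (2026) use the envelope $|k|^{-v}$, with $1/2<v\le1$, to model black-box predictors, and they show that the resulting class interpolates arbitrary data. We ask how many frequencies can be admitted before the minimizer stops learning.

The answer is a sharp threshold. Let $\sigma$ be the noise level, and let $\kappa$ be $\sqrt{\pi/(4n)}$ times the $\ell^1$ norm of the envelope capped at $n^{-1/2}$. If $\kappa$ stays below $\sigma$ by any fixed margin, every minimizer attains the minimax rate on new covariates. This holds even though its in-sample error is about $\kappa^2$ and need not vanish. If $\kappa>\sigma$, there are near-minimizers with excess risk about $\kappa^2-\sigma^2$, and for power-law envelopes this is asymptotically the exact worst case. The threshold holds in every dimension and for all envelopes with a polynomial nonparametric rate. The proofs use a leave-one-out expansion, small-ball estimates, and chaining over a bounded number of scales.

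## 1 Introduction

Modern predictors are flexible enough to absorb part of the noise in their training data, which makes them hard to evaluate without a holdout set. Wild refitting (Wainwright, 2025) bounds the error of such a predictor at the training covariates. What matters in deployment, however, is the error at a new covariate.

Hu and Simchi-Levi (2026) propose to connect these two errors through a single condition on the model class, $|\hat f(k)|\le M|k|^{-v}$, and they focus on $1/2<v\le1$. In this range the class has two opposing features. It is compact in $L^2$ up to additive constants, so it can be learned at a polynomial rate. Yet their analysis of the pilot error shows that it interpolates any labels at distinct points. For $v=1$, their interpolant uses all frequencies up to an unspecified large cutoff. This suggests a question:

*How large can the frequency cutoff be before empirical risk minimization (ERM) over this class stops learning, and how well does ERM perform until then?*

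**Our Contributions.** We find the critical cutoff, including its constant, and prove that ERM is rate optimal all the way up to it. In one dimension the critical cutoff $N^*$ is given by

$$
N^*=\left(\frac{(1-v)\,\sigma\sqrt n}{\sqrt\pi\,M}\right)^{1/(1-v)}\quad (v<1),
\qquad
\log N^*=\frac{\sigma\sqrt n}{\sqrt\pi\,M}\quad (v=1).
\tag{1}
$$

Formula (1) follows from three results, the first two of which hold for general envelopes.

1. **Below the threshold** (Theorem 1), ERM reproduces a fraction $\kappa/\sigma$ of the noise vector, yet its excess risk has the minimax order. The bound is uniform over the class, so it also covers inexact training.
2. **Above the threshold** (Theorem 2), the training error vanishes and inconsistent near-minimizers appear. The training error therefore reveals when the guarantee applies (Corollary 1).
3. **For power laws** (Theorem 3), the worst excess risk of a near-minimizer converges to $(\kappa^2-\sigma^2)_+$.

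### 1.1 Literature Review

Our classes are hyperrectangles in the Fourier basis. Donoho, Liu and MacGibbon (1990) determined the order of their minimax risk in the Gaussian sequence model, where least squares acts on each coordinate separately. Under random design the coordinates interact, and for $v\le1$ the entropy integral diverges.

In this regime ERM can be suboptimal (Birgé and Massart, 1993) or optimal (Han, 2021). Kur, Rakhlin and Guntuboyina (2020) observe that, in the standard examples of both kinds, its risk matches the Gaussian complexity of the class. For bounded convex classes, Kur and Rakhlin (2021) show that the in-sample error is at least of the order of the squared complexity. They give a necessary condition for the out-of-sample error to be smaller, and they ask for conditions that guarantee it. In our classes the relevant complexity $\kappa$ can be constant while every minimizer is rate optimal.

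The closest work concerns benign overfitting (Bartlett et al., 2020). For Gaussian features and general norms, Koehler et al. (2021) and Zhou et al. (2021) bound the root test error by the root training error plus a Gaussian width. Zhou et al. also show that constrained ERM can remain consistent while it fits more and more noise. The form of Theorem 3(a), and the split into a low-dimensional part and a tail, come from this literature. Their proofs use Gordon's comparison theorem, which does not apply to Fourier features. Their general bound also has a remainder $\sqrt{\mathrm{rank}/n}$, which in our setting is the square root of the minimax rate.

McRae et al. (2022) treat Fourier features with Hilbert norms. For interpolation they require a well-conditioned tail Gram matrix, which needs at least order $n^2$ features. Celentano, Misiakiewicz and Montanari (2021) study non-Hilbert interpolation with randomly drawn features, and Kur and Bizeul (2026) study 2-uniformly convex norms. Our constraint is of $\ell^\infty$ type, and Theorems 1 and 2 need no lower bound on the tail Gram matrix.

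Two proof ideas have precedents. Leave-one-out expansions are standard in high-dimensional regression (El Karoui et al., 2013). Using a polynomial gap to remove logarithms is in the spirit of work on $\Lambda(p)$ sets (Bourgain, 1989; Talagrand, 1995).

**Paper Structure.** Section 2 sets up the model, and Section 3 describes how high frequencies fit noise. Sections 4 and 5 treat the two sides of the threshold, and Section 6 specializes to power laws. Appendix A lists the classical tools we use. The remaining appendices contain the deferred proofs.

**Notations.** We identify $[0,1]^d$ with the torus and write $\|\cdot\|_2$ for its Lebesgue $L^2$ norm. Let $e_k(x)=e^{2\pi\mathrm ik\cdot x}$ and $f_S=\sum_{k\in S}\hat f(k)e_k$. We write $\langle f,g\rangle_{\mathcal D}=\frac1n\sum_if(x_i)\overline{g(x_i)}$, with norm $\|\cdot\|_{\mathcal D}$, and regard vectors in $\mathbb R^n$ as functions on the sample. For $z\in\mathbb C$, $\operatorname{sgn}z=z/|z|$, with $\operatorname{sgn}0=0$.

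## 2 Model Setup: Least Squares under a Fourier Envelope

We observe i.i.d. pairs $\mathcal D=\{(x_i,y_i)\}_{i=1}^n$ with $y_i=f^*(x_i)+\xi_i$.

**Assumption 1.** The covariate law $\nu$ has a density with values in $[\underline w,\bar w]\subset(0,\infty)$. The noise satisfies $\mathbb E[\xi\mid x]=0$, $|\xi|\le\tau$ and $\mathbb E\xi^2=\sigma^2>0$.

An *envelope* is a family $a=(a_k)_{k\in\mathbb Z^d}$ with $a_k=a_{-k}\in[0,\infty]$ and $a_0=\infty$. It may depend on $n$ and need not be monotone. Let $\mathcal F_a$ be the class of real continuous functions on the torus with $|\hat f(k)|\le a_k$ for all $k$.

The training error, its minimum, and the optimization gap are

$$
L_{\mathcal D}(f)=\|y-f\|_{\mathcal D}^2,\qquad L_{\min}=\inf_{f\in\mathcal F_a}L_{\mathcal D}(f),\qquad \eta(f)=L_{\mathcal D}(f)-L_{\min}.
$$

The excess risk is $\mathcal E(f)=\|f-f^*\|_{L^2(\nu)}^2$, and the empirical excess risk is $\mathcal E_{\mathcal D}(f)=\|f-f^*\|_{\mathcal D}^2$.

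The envelope enters our results through two numbers. With $b_k=\min(a_k,n^{-1/2})$, they are

$$
\rho=\sum_kb_k^2+\frac{(\log n)^2}{n},\qquad \kappa=\frac{\sqrt\pi}{2\sqrt n}\sum_kb_k .
$$

**Assumption 2.** We have $f^*\in\mathcal F_a$, and $\rho\le n^{-\gamma}$ for a fixed $\gamma>0$.

The following standard bound shows that no estimator improves on the order $\rho$ when $\sum_kb_k^2\ge(\log n)^2/n$.

**Proposition 1.** *Let $\xi$ be independent of $x$, with density $\tau^{-1}\cos^2(\pi t/(2\tau))$ on $[-\tau,\tau]$. There is $c=c(\underline w,\bar w,\tau)>0$ such that every estimator has, for some $f^*\in\mathcal F_a$, excess risk at least $c\sum_kb_k^2$ with probability at least $c$.*

Constants $C,c$ may change from line to line. They depend only on $\underline w,\bar w,\sigma,\tau,\gamma$, on the bounds $B,K$ introduced below, and on the failure probability $\delta$ when one is present. We write $X=O_P(Y)$ if, for every $\delta>0$, there are such constants $C,n_0$ with $\mathbb P(|X|\le CY)\ge1-\delta$ for all $n\ge n_0$. Outside Section 6 and its proofs, constants do not depend on $d$, $a$ or $f^*$.

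## 3 How High Frequencies Fit the Noise

**Roadmap.** We first compute the largest correlation between the small Fourier modes and a label vector (Lemma 1). We then show that the maximizer is nearly a multiple of that vector (Lemma 2). Finally, we show that near-maximizers cannot mask an error in the large modes (Lemma 3). The proofs are in Appendix C.

A *tail* is a symmetric set $T\subset\mathbb Z^d\setminus\{0\}$, with weights $0\le a_k=a_{-k}\le n^{-1/2}$, such that

$$
\kappa_T:=\frac{\sqrt\pi}{2}\sum_{k\in T}\alpha_k\le K,\qquad\text{where }\alpha_k:=\frac{a_k}{\sqrt n}.
$$

Put $\rho_T=\sum_{k\in T}a_k^2+(\log n)^2/n$. Let $\mathcal B_T$ be the set of real functions $\sum_{k\in T}c_ka_ke_k$ with $|c_k|\le1$.

*Labels* are real variables $u_i$ such that the pairs $(x_i,u_i)$ are i.i.d., $|u_i|\le B$, and $s:=(\mathbb Eu_i^2)^{1/2}\ge1/B$. Define

$$
Z_k=\sqrt n\,\langle u,e_k\rangle_{\mathcal D},\qquad g_u=\sum_{k\in T}a_k\operatorname{sgn}(Z_k)\,e_k,\qquad W(u)=\sum_{k\in T}\alpha_k|Z_k|.
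$$

The function $g_u$ maximizes $\langle g,u\rangle_{\mathcal D}$ over $g\in\mathcal B_T$, and the maximum equals $W(u)$.

**Lemma 1.** *For every tail, all labels and all $t>0$,*

$$
\sum_{k\in T}\alpha_k\,\mathbb P(|Z_k|\le t)\le C\left(t^2+\frac1n\right),\qquad W(u)=s\kappa_T+O_P(\sqrt{\rho_T}).
$$

**Lemma 2.** *For every tail and all labels,*

$$
\left\|g_u-\frac{\kappa_T}{s}\,u\right\|_{\mathcal D}^2=O_P(\rho_T).
$$

Thus $g_u$ is almost a rescaled copy of the labels on the sample, although $\|g_u\|_2^2\le\rho_T$.

Unless stated otherwise, we now take $H=\{k:a_k>n^{-1/2}\}$ and $T=\mathbb Z^d\setminus H$. Let $V$ be the space of real trigonometric polynomials with frequencies in $H$, and let $D=|H|=\dim V$. Then

$$
D/n\le\rho,\qquad \rho_T\le\rho,\qquad \kappa-\rho\le\kappa_T\le\kappa. \tag{2}
$$

**Lemma 3.** *Suppose that Assumptions 1 and 2 hold and $\kappa\le\sigma$. For $n\ge n_0$, with probability at least $1-\delta$, all $g\in\mathcal B_T$ and $p\in V$ satisfy*

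$$
|\langle g-g_\xi,p\rangle_{\mathcal D}|\le C\sqrt{\langle g_\xi-g,\xi\rangle_{\mathcal D}+\rho}\;\|p\|_{\mathcal D}.
$$

## 4 Statistical Guarantee below the Threshold

**Theorem 1.** *Suppose that Assumptions 1 and 2 hold and $\kappa<\sigma$. For $n\ge n_0$, with probability at least $1-\delta$, every $f\in\mathcal F_a$ satisfies*

$$
\mathcal E(f)\le\frac{C}{\sigma-\kappa}\big(\eta(f)+\rho\big),
\qquad
\Big\|f-f^*-\frac\kappa\sigma\,\xi\Big\|_{\mathcal D}^2\le C\big(\eta(f)+\rho\big). \tag{3}
$$

*In particular, uniformly over all empirical risk minimizers $\breve f$,*

$$
\mathcal E(\breve f)=O_P\Big(\frac{\rho}{\sigma-\kappa}\Big),\qquad
\sqrt{\mathcal E_{\mathcal D}(\breve f)}=\kappa+O_P(\sqrt\rho),\qquad
\sqrt{L_{\min}}=\sigma-\kappa+O_P(\sqrt\rho).
$$

**Proof Sketch of Theorem 1.** We compare $f$ with $f^*_H+g_\xi$, a member of the class that has already fitted the noise. By Lemma 2, its residual is close to $(1-\kappa/\sigma)\xi$. Any loss of correlation between the tail and $\xi$ therefore raises the training error. By Lemma 3, the tail must give up correlation of order $t^2$ to mask an error of size $t\gg\sqrt\rho$ in $V$. Appendix D gives the complete proof.

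**Theorem 1 Explanation.** If $\kappa\le(1-\varepsilon)\sigma$ for a fixed $\varepsilon>0$, the excess risk is $O_P(\rho)$. If also $\kappa^2\gg\rho$, the empirical excess risk is $(1+o_P(1))\kappa^2$. Every valid upper bound on $\mathcal E_{\mathcal D}$, including one obtained by wild refitting, then exceeds the true excess risk by a factor of order at least $\kappa^2/\rho$. This factor can be a power of $n$.

The factor $1/(\sigma-\kappa)$ multiplying $\eta(f)$ has the right order. Fix $t>0$ and take $f=f_H^*+t+g_{\xi-t}$. Then $\mathcal E(f)=t^2+o(1)$, while Lemma 2 gives

$$
\eta(f)=\big(\sqrt{\sigma^2+t^2}-\kappa\big)^2-(\sigma-\kappa)^2+o_P(1).
$$

The deterministic part is asymptotic to $t^2(\sigma-\kappa)/\sigma$ as $t\to0$.

## 5 Excess Risk above the Threshold

**Theorem 2.** *Suppose that Assumptions 1 and 2 hold and $\sigma\le\kappa\le\infty$. For every $s$ with $\sigma\le s\le\min(\kappa,K)$, there is a data-dependent $f\in\mathcal F_a$ with*

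$$
L_{\mathcal D}(f)=O_P(\rho),\qquad \sqrt{\mathcal E(f)}=\sqrt{s^2-\sigma^2}+O(\sqrt\rho).
$$

*In particular, $L_{\min}=O_P(\rho)$.*

*Proof.* By (2), we can decrease the weights on $T$ symmetrically until $s-\rho\le\kappa_T\le s$. Put $t=\sqrt{s^2-\sigma^2}$ and $u=\xi-t$, so that $\mathbb Eu^2=s^2$. Define $g_u$ with the decreased weights, and let $f=f_H^*+t+g_u\in\mathcal F_a$.

Then $y-f=(u-g_u)+f_T^*$. Lemma 2 bounds the first term, and $\mathbb E\|f_T^*\|_{\mathcal D}^2\le\bar w\rho$. Finally, $\|f-f^*-t\|_2=\|g_u-f_T^*\|_2\le2\sqrt\rho$. ∎

The two theorems combine into a guarantee that needs no comparison of $\kappa$ with $\sigma$.

**Corollary 1.** *Suppose that Assumptions 1 and 2 hold. For $n\ge n_0$, with probability at least $1-\delta$, either $L_{\min}\le C\rho$ or*

$$
\mathcal E(f)\le C\,\frac{\eta(f)+\rho}{\sqrt{L_{\min}}}\qquad\text{for all }f\in\mathcal F_a.
$$

*Proof.* If $\kappa\ge\sigma$, Theorem 2 gives the first alternative. If $\kappa<\sigma$ and $L_{\min}>C\rho$ with $C$ large, Theorem 1 gives $\sigma-\kappa\ge\frac12\sqrt{L_{\min}}$, and (3) applies. ∎

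**Remark.** The lemma that opens Section 5 of Hu and Simchi-Levi (2026) would bound $\mathcal E(f)$ uniformly by a fixed multiple of $\mathcal E_{\mathcal D}(f)$ plus a vanishing term. It cannot hold without a further hypothesis. Their untruncated class with $v\le1$ has $\kappa=\infty$, so Theorem 2 gives $\mathcal E_{\mathcal D}(f)\to\sigma^2$ and $\mathcal E(f)\to s^2-\sigma^2$ for arbitrarily large $s$. Their proof bounds the empirical norm of a Fourier tail by its $L^2$ norm, and Lemma 2 shows how different these norms can be. Our proofs use no result of that paper.

## 6 Power-Law Decay and the Critical Cutoff

Fix $d$, $M>0$, $v\in(d/2,d]$ and the law of $(x,\xi)$. Constants may now depend on these as well. With $|k|=|k_1|+\dots+|k_d|$, let

$$
a_k=M|k|^{-v}\ \text{ for }0<|k|\le N,\qquad a_k=0\ \text{ for }|k|>N,
$$

where $N=N_n\ge n^{1/(2v)}$. We keep Assumption 1 and $f^*\in\mathcal F_a$. Summation gives

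$$
\rho\asymp n^{-(1-d/(2v))},\qquad \kappa=\frac{\sqrt\pi\,M}{2\sqrt n}\sum_{0<|k|\le N}|k|^{-v}+o(1).
$$

For $d=1$, solving $\kappa=\sigma$ to leading order gives (1). The next theorem shows that the lower bound of Theorem 2 is exact. It is proved in Appendix E.

**Theorem 3.** *Suppose that $\kappa\to\kappa_\infty\in[0,\infty)$.*

*(a) For every $\varepsilon>0$, with probability tending to one,*

$$
\sqrt{\sigma^2+\mathcal E(f)}\le(1+\varepsilon)\big(\sqrt{L_{\mathcal D}(f)}+\kappa\big)\qquad\text{for all }f\in\mathcal F_a.
$$

*(b) If $\eta_n\to0$ and $\eta_n/\rho\to\infty$, then, in probability,*

$$
\sup\{\mathcal E(f):f\in\mathcal F_a,\ \eta(f)\le\eta_n\}\longrightarrow(\kappa_\infty^2-\sigma^2)_+ .
$$

*(c) If $v>3d/4$, the same limit holds with $\eta_n=0$. If moreover $\kappa_\infty>\sigma$, then $L_{\min}=0$ with probability tending to one.*

For $d=1$ and $v<1$, we obtain three regimes.

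| Cutoff | Empirical excess risk | Excess risk |
|---|---|---|
| $N\lesssim n^{1/(4v(1-v))}$ | $O_P(\rho)$ | $O_P(\rho)$ |
| $n^{1/(4v(1-v))}\ll N\le(1-\varepsilon)N^*$ | $\sim\sigma^2(N/N^*)^{2-2v}\gg\rho$ | $O_P(\rho)$ |
| $N/N^*\to t>1$ | $\to\sigma^2$ | $\to\sigma^2(t^{2-2v}-1)$ for the worst near-minimizer |

For example, when $v=3/4$, the two risks separate at $N\asymp n^{4/3}$. ERM keeps the optimal rate $n^{-1/3}$ up to $N^*\asymp n^2$.

## 7 Discussion

The $\ell^2$ norm of the capped envelope determines the optimal rate, while its $\ell^1$ norm determines how much noise ERM absorbs. Absorbing any fixed fraction of the noise smaller than one costs only a constant factor in excess risk.

Our results have several limitations. The noise is bounded, the bounds hold in probability, and the constants are not explicit. Corollary 1 therefore gives an order of magnitude rather than a numerical certificate.

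For $v\le3d/4$, our lower bound above the threshold concerns near-minimizers only, and the behavior of exact minimizers remains open. Some restriction on $v$ is necessary for the interpolation claim in Theorem 3(c). If $d=1$, $v<2/3$ and $\kappa$ is bounded, every $f-f^*$ has Lipschitz constant $O(N\sqrt n)=o(n^2)$. The two closest covariates are at distance $O_P(n^{-2})$. For atomless noise independent of $x$, exact interpolation thus fails with probability tending to one.

## Appendix A. Mathematical Tools

The constants in this appendix are absolute.

**(T1) Covariance concentration** (Rudelson, 1999; Oliveira, 2010). Let $\Psi_1,\dots,\Psi_n$, $n\ge2$, be i.i.d. vectors in a separable Hilbert space, with $\|\Psi_i\|^2\le A$ and $\Sigma=\mathbb E\Psi_i\Psi_i^*$. Then

$$
\mathbb E\Big\|\frac1n\sum_i\Psi_i\Psi_i^*-\Sigma\Big\|\le C\sqrt{\frac{A\|\Sigma\|\log n}{n}}+C\,\frac{A\log n}{n}.
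$$

**(T2) Small balls** (Esseen, 1966). For a random $Y\in\mathbb R^2$ and $r>0$,

$$
\mathbb P(|Y|\le r)\le Cr^2\int_{|z|\le1/r}|\mathbb Ee^{\mathrm iz\cdot Y}|\,dz.
$$

**(T3) Normal approximation in $L^1$** (Chen, Goldstein and Shao, 2011, Chapter 4). If $X_i$ are i.i.d. and centered, with $|X_i|\le A$ and variance $\varsigma^2$, then

$$
\Big|\mathbb E\big|n^{-1/2}\textstyle\sum_iX_i\big|-\varsigma\sqrt{2/\pi}\Big|\le CA/\sqrt n.
$$

**(T4) Efron–Stein inequality** (Boucheron, Lugosi and Massart, 2013, Theorem 3.1). Let $W$ be a square-integrable function of independent variables, and let $W^{(j)}$ be obtained by resampling the $j$th one. Then $\operatorname{Var}W\le\sum_j\mathbb E(W-W^{(j)})_+^2$.

**(T5) Gaussian tools** (Ledoux and Talagrand, 1991). Let $\zeta$ be a standard Gaussian vector.

- *Symmetrization.* For i.i.d. Banach-valued processes $X_i$ independent of $\zeta$, $\mathbb E\sup_p\|\sum_i(X_i(p)-\mathbb EX_i(p))\|\le C\,\mathbb E\sup_p\|\sum_i\zeta_iX_i(p)\|$.
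- *Maximal inequality.* If $F_1,\dots,F_m$ are $A$-Lipschitz, then $\mathbb E\max_jF_j(\zeta)\le\max_j\mathbb EF_j(\zeta)+CA\sqrt{\log m}$.
- *Dual Sudakov inequality.* In any seminorm, the Euclidean unit ball contains a $t$-net of itself with log-cardinality at most $C(\mathbb E\|\zeta\|)^2/t^2$.

**(T6) Assouad's argument** (Tsybakov, 2009, Section 2.7.2). Suppose that laws indexed by $\{0,1\}^m$ have squared Hellinger distance $\int(\sqrt{dP}-\sqrt{dQ})^2\le1$ between neighbors. Under the uniform prior, every estimator errs in each coordinate with probability at least $c$.

## Appendix B. Proofs in Section 2

**Proof of Proposition 1.** Choose a finite symmetric set $S$ carrying at least half of $\sum_kb_k^2$. Consider the functions $f_\omega=c_0\sum_{k\in S}\omega_kb_ke_k$, where $\omega_k=\omega_{-k}\in\{0,1\}$ and $c_0\le1$.

The square root of the noise density has a square-integrable derivative. A shift by $t$ therefore has squared Hellinger distance at most $Ct^2$. Neighboring laws of the whole sample are at squared distance at most $Cc_0^2nb_k^2\le1$, if $c_0$ is small.

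Round any estimator to the nearest $f_\omega$ in $L^2$, which at most doubles its $L^2$ error. By (T6), the rounded estimator has average squared error at least $c\sum_kb_k^2$. Its squared error never exceeds $\sum_kb_k^2$, so it is at least $\frac c2\sum_kb_k^2$ with probability at least $c/2$. The lower bound on the density completes the proof. ∎

## Appendix C. Proofs in Section 3

We discard frequencies with $a_k=0$. Unmarked sums over $k$ run over $T$, and $\|z\|_{\alpha,r}=(\sum_k\alpha_k|z_k|^r)^{1/r}$. Recall that $\alpha_k\le1/n$ and $\sum_k\alpha_k\le C$.

Let $G_{ij}=\sum_k\alpha_ke_k(x_i-x_j)$. This is the Gram matrix of the vectors $\Psi_i=(\sqrt{\alpha_k}\,e_k(x_i))_k$. They satisfy $\|\Psi_i\|^2\le C$ and, by Parseval's identity, $\|\Sigma\|\le\bar w/n$. Hence (T1) gives

$$
\mathbb E\|G\|\le C\log n. \tag{4}
$$

**Proof of Lemma 1.** Let $m_k=\mathbb E[u\,\overline{e_k(x)}]$ and $q_k=\mathbb E[u^2\,\overline{e_{2k}(x)}]$. Bessel's inequality gives $\sum_k(|m_k|^2+|q_k|^2)\le C$. For every angle $\phi$,

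$$
\operatorname{Var}\operatorname{Re}\big(e^{-\mathrm i\phi}u\,\overline{e_k(x)}\big)
=\frac{s^2}{2}+\frac12\operatorname{Re}(e^{-2\mathrm i\phi}q_k)-\big(\operatorname{Re}(e^{-\mathrm i\phi}m_k)\big)^2. \tag{5}
$$

*Step 1: Small balls.* All but at most $C$ frequencies satisfy $|m_k|\le s/4$ and $|q_k|\le s^2/4$. The exceptions have total $\alpha$-weight at most $C/n$. For the others, (5) is at least $s^2/4$.

Fix one of these others. View $X=u\,\overline{e_k(x)}$ as a vector in $\mathbb R^2$, and let $X'$ be an independent copy. Since $\cos t\le1-t^2/3$ on $[-2,2]$,

$$
|\mathbb Ee^{\mathrm iz\cdot X}|^2=\mathbb E\cos\big(z\cdot(X-X')\big)\le1-s^2|z|^2/6\qquad\text{for }|z|\le1/B.
$$

By (T2), $\mathbb P(\sqrt n|Z_k|\le r)\le Cr^2/n$ for $r\ge B$. This proves the first claim.

*Step 2: The mean of $W$.* We have $|z|=\frac14\int_0^{2\pi}|\operatorname{Re}(e^{-\mathrm i\phi}z)|\,d\phi$ and $\mathbb EZ_k=\sqrt n\,m_k$. By (5), the standard deviation in each direction is $s/\sqrt2+O(|q_k|+|m_k|)$. Applying (T3) in each direction gives

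$$
\mathbb E|Z_k|=\frac{\sqrt\pi}{2}s+O\big(\sqrt n\,|m_k|+|q_k|+n^{-1/2}\big).
$$

Multiply by $\alpha_k$ and sum. The Cauchy–Schwarz inequality yields $\mathbb EW(u)=s\kappa_T+O(\sqrt{\rho_T})$.

*Step 3: The variance of $W$.* Resample $(x_j,u_j)$ as $(x_j',u_j')$. The old maximizer $g_u$ remains feasible, so

$$
(W-W^{(j)})_+\le\frac Bn\big(|g_u(x_j)|+|g_u(x_j')|\big).
$$

Independence gives $\mathbb Eg_u(x_j')^2\le\bar w\sum_ka_k^2\le C$. Moreover,

$$
\|g_u\|_{\mathcal D}^2=\sum_i\Big|\sum_k\alpha_k\operatorname{sgn}(Z_k)e_k(x_i)\Big|^2\le\|G\|\sum_k\alpha_k .
$$

By (T4) and (4), $\operatorname{Var}W(u)\le C(\log n)/n\le C\rho_T$. ∎

Integrating the small-ball bound shows that, for $t_0\ge n^{-1/2}$ and $r\in\{3/2,2\}$,

$$
\mathbb E\sum_k\frac{\alpha_k}{\max(|Z_k|,t_0)^r}\le C\int_{t_0}^\infty\frac{\min(t^2,1)}{t^{r+1}}\,dt\le
\begin{cases}C,&r=3/2,\\ C\log n,&r=2.\end{cases} \tag{6}
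$$

**Proof of Lemma 2.** Write $[z]=\max(|z|,B)$. For $z\in\mathbb C$ and real $t$ with $|t|\le B$,

$$
\operatorname{sgn}(z+t)=\operatorname{sgn}z+\frac{t}{2[z]}\big(1-(\operatorname{sgn}z)^2\big)+O([z]^{-2}). \tag{7}
$$

For $|z|\ge2B$ this is Taylor's formula. For $|z|<2B$, all terms are bounded and $[z]\le2B$.

Let $S_k=\sqrt nZ_k$ and $S_k^j=S_k-u_j\overline{e_k(x_j)}$. The family $(S_k^j)_k$ is independent of $(x_j,u_j)$, and

$$
\operatorname{sgn}(S_k)\,e_k(x_j)=\operatorname{sgn}\big(S_k^j\,e_k(x_j)+u_j\big).
$$

We also have $[S_k]\le2[S_k^j]$ and $|[S_k^j]^{-1}-[S_k]^{-1}|\le2B[S_k]^{-2}$. Apply (7), multiply by $a_k$ and sum over $k$. This gives

$$
g_u(x_j)=\lambda u_j+A_j-\frac{u_j}{2}A_j'+O(R),
$$

where

$$
\lambda=\sum_k\frac{a_k}{2[S_k]},\qquad R=\sum_k\frac{a_k}{[S_k]^2},
$$

$$
A_j=\sum_ka_k\operatorname{sgn}(S_k^j)\,e_k(x_j),\qquad A_j'=\sum_k\frac{a_k(\operatorname{sgn}S_k^j)^2}{[S_k^j]}\,e_{2k}(x_j).
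$$

Condition on all observations except the $j$th. Then $A_j$ and $A_j'$ are fixed Fourier series evaluated at $x_j$, so Parseval's identity gives $\mathbb E|A_j|^2+\mathbb E|A_j'|^2\le C\sum_ka_k^2$. Neither $\lambda$ nor $R$ depends on $j$, and (6) gives $\mathbb ER\le C(\log n)/\sqrt n$. Therefore

$$
\|g_u-\lambda u\|_{\mathcal D}=O_P(\sqrt{\rho_T}).
$$

To identify $\lambda$, take the inner product with $u$. Lemma 1 gives

$$
\lambda\|u\|_{\mathcal D}^2=W(u)+O_P(\sqrt{\rho_T})=s\kappa_T+O_P(\sqrt{\rho_T}).
$$

Since $\|u\|_{\mathcal D}^2=s^2+O_P(n^{-1/2})$, we conclude that $\lambda=\kappa_T/s+O_P(\sqrt{\rho_T})$. ∎

For the rest of this appendix, we work under the hypotheses of Lemma 3. Let $U=\{p\in V:\|p\|_2\le1\}$ and $\Lambda=\sup_{p\in U}\|p\|_{\mathcal D}$. Apply (T1) to the vectors $(e_k(x_i))_{k\in H}$. Here $A=D$, $\underline wI\preceq\Sigma\preceq\bar wI$, and $D(\log n)/n\le n^{-\gamma}\log n\to0$. Thus $\mathbb E\Lambda^2\le C$, and with probability tending to one,

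$$
\|p\|_{\mathcal D}^2\ge\tfrac12\underline w\,\|p\|_2^2\qquad\text{for all }p\in V. \tag{8}
$$

We next control the empirical correlations between $V$ and the tail frequencies. Put $\epsilon=\rho^{1/3}$ and define

$$
\mathbb G(p)=\Big(\sqrt n\big(\langle p,e_k\rangle_{\mathcal D}-\langle p,e_k\rangle_{L^2(\nu)}\big)\Big)_{k\in T},
$$

$$
\|z\|_*=\inf_{z=z'+z''}\big(\|z'\|_{\alpha,6}+\epsilon^{-1/2}\|z''\|_{\alpha,2}\big).
$$

**Lemma 4.** *We have $\mathbb E\sup_{p\in U}\|\mathbb G(p)\|_*\le C$.*

*Proof.* By symmetrization, it suffices to prove the bound for

$$
Y(p)=\Big(n^{-1/2}\sum_i\zeta_i\,p(x_i)\overline{e_k(x_i)}\Big)_{k\in T}.
$$

Condition on the covariates and write $|p|_\infty=\max_i|p(x_i)|$. Gaussian sixth moments give

$$
\mathbb E_\zeta\|Y(p)\|_*\le\mathbb E_\zeta\|Y(p)\|_{\alpha,6}\le C\|p\|_{\mathcal D}.
$$

Since $\|z\|_*\le\epsilon^{-1/2}\|z\|_{\alpha,2}$, the map $\zeta\mapsto\|Y(p)\|_*$ is Lipschitz with constant $|p|_\infty\sqrt{\|G\|/(n\epsilon)}$.

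A standard Gaussian element of $(V,\|\cdot\|_2)$ has variance $D$ at every point. By the dual Sudakov inequality, $U$ contains a $t$-net for $|\cdot|_\infty$ with log-cardinality at most $CD(\log n)/t^2$.

Set $Q=n^{\gamma/4}$, $J=\lceil4/\gamma\rceil$ and $t_j=\sqrt D\,Q^{-j}$. For $p\in U$, let $p_j$ be its approximation in the $t_j$-net. We may take $p_0=0$, because $|p|_\infty\le\sqrt D$.

The links $p_j-p_{j-1}$ have empirical norm at most $2\Lambda$ and $|\cdot|_\infty$-norm at most $2Qt_j$. The logarithm of their number is at most $CD(\log n)/t_j^2$. The maximal inequality therefore gives

$$
\mathbb E_\zeta\sup_{p\in U}\|Y(p_j-p_{j-1})\|_*\le C\Lambda+CQ\sqrt{\frac{\|G\|\,D\log n}{n\epsilon}}.
$$

By (2) and (4), the expectation of the right side is at most

$$
C+CQ\rho^{1/3}\log n\le C+Cn^{-\gamma/12}\log n\le C.
$$

Finally, $t_J\le n^{-1/2}$, so $\sup_p\|Y(p-p_J)\|_*\le\frac Cn\sum_i|\zeta_i|$, which has bounded mean. Summing the $J$ links and this remainder proves the lemma, since $J$ depends only on $\gamma$. ∎

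**Proof of Lemma 3.** Take $u=\xi$. For $g=\sum_kc_ka_ke_k\in\mathcal B_T$, put $\Delta_k=c_k-\operatorname{sgn}Z_k$ and $\Gamma=\langle g_\xi-g,\xi\rangle_{\mathcal D}$.

If $|c|\le1=|\omega|$, then $|c-\omega|^2\le2(1-\operatorname{Re}(c\bar\omega))$. Consequently,

$$
\Gamma=\sum_k\alpha_k\big(|Z_k|-\operatorname{Re}(c_k\overline{Z_k})\big)\ge\frac12\sum_k\alpha_k|Z_k|\,|\Delta_k|^2 .
$$

This bound is weak at frequencies where $Z_k$ is small, so we replace $|Z_k|$ by $\beta_k=\max(|Z_k|,\epsilon,\sqrt n\,a_k)$. As $|\Delta_k|\le2$,

$$
\sum_k\alpha_k\beta_k|\Delta_k|^2\le2\Gamma+4\epsilon\sum_k\alpha_k\mathbf 1\{|Z_k|\le\epsilon\}+4\sum_ka_k^2=2\Gamma+O_P(\rho). \tag{9}
$$

The last step uses Lemma 1 and $\epsilon^3=\rho$. The remainder does not depend on $g$.

By the Cauchy–Schwarz inequality,

$$
|\langle g-g_\xi,p\rangle_{\mathcal D}|^2\le\Big(\sum_k\alpha_k\beta_k|\Delta_k|^2\Big)\Big(\sum_k\frac{n\alpha_k}{\beta_k}|\langle p,e_k\rangle_{\mathcal D}|^2\Big). \tag{10}
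$$

Since $n\alpha_k=\sqrt n\,a_k\le\beta_k$, the second factor is at most

$$
2\sum_k|\langle p,e_k\rangle_{L^2(\nu)}|^2+2\sum_k\frac{\alpha_k}{\beta_k}|\mathbb G(p)_k|^2 .
$$

The first sum is at most $\bar w^2\|p\|_2^2$ by Bessel's inequality. For the second, Hölder's inequality and $\beta_k\ge\epsilon$ show that, whenever $z=z'+z''$,

$$
\Big(\sum_k\frac{\alpha_k}{\beta_k}|z_k|^2\Big)^{1/2}\le\|1/\beta\|_{\alpha,3/2}^{1/2}\,\|z'\|_{\alpha,6}+\epsilon^{-1/2}\|z''\|_{\alpha,2}.
$$

By (6), $\|1/\beta\|_{\alpha,3/2}=O_P(1)$. Lemma 4 now bounds the second factor in (10) by $O_P(1)\|p\|_2^2$, uniformly over $p\in V$. Combining this with (8) and (9) finishes the proof. ∎

## Appendix D. Proofs in Section 4

**Proof of Theorem 1.** Put $\theta=1-\kappa/\sigma\in(0,1]$ and $f^0=f_H^*+g_\xi\in\mathcal F_a$. On the sample,

$$
y-f^0=\theta\xi+r,\qquad r:=f_T^*+\frac\kappa\sigma\,\xi-g_\xi .
$$

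Lemma 2, (2) and $\mathbb E\|f_T^*\|_{\mathcal D}^2\le\bar w\rho$ give $\|r\|_{\mathcal D}^2=O_P(\rho)$. Also,

$$
\mathbb E\sum_{k\in H}|\langle\xi,e_k\rangle_{\mathcal D}|^2=\sigma^2D/n\le\sigma^2\rho.
$$

Hence, with probability at least $1-\delta$, the conclusions of Lemma 3 and (8) hold together with

$$
\|r\|_{\mathcal D}^2\le C\rho,\qquad|\langle\xi,p\rangle_{\mathcal D}|\le C\sqrt\rho\,\|p\|_{\mathcal D}\quad\text{for all }p\in V.
$$

The rest of the argument is deterministic on this event.

Fix $f\in\mathcal F_a$, and write

$$
p=f_H-f_H^*,\qquad h=f-f^0=p+(f_T-g_\xi),\qquad\Gamma=\langle g_\xi-f_T,\xi\rangle_{\mathcal D}\ge0.
$$

Expanding the square gives

$$
\eta(f)\ge L_{\mathcal D}(f)-L_{\mathcal D}(f^0)=\|h\|_{\mathcal D}^2+2\theta\Gamma-2\theta\langle\xi,p\rangle_{\mathcal D}-2\langle r,h\rangle_{\mathcal D}.
$$

Since $2\langle r,h\rangle_{\mathcal D}\le\frac12\|h\|_{\mathcal D}^2+2\|r\|_{\mathcal D}^2$, it follows that

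$$
\tfrac12\|h\|_{\mathcal D}^2+2\theta\Gamma\le\eta(f)+C\rho+C\theta\sqrt\rho\,\|p\|_{\mathcal D}. \tag{11}
$$

On the other hand, $\|p\|_{\mathcal D}^2=\langle h,p\rangle_{\mathcal D}-\langle f_T-g_\xi,p\rangle_{\mathcal D}$. Lemma 3 therefore gives $\|p\|_{\mathcal D}\le\|h\|_{\mathcal D}+C\sqrt{\Gamma+\rho}$. Square this, multiply by $\theta\le1$, and use (11):

$$
\theta\|p\|_{\mathcal D}^2\le C(\eta(f)+\rho)+C\theta\sqrt\rho\,\|p\|_{\mathcal D}.
$$

The last term is at most $\frac12\theta\|p\|_{\mathcal D}^2+C\rho$. Absorbing it and returning to (11), we obtain

$$
\theta\|p\|_{\mathcal D}^2+\|h\|_{\mathcal D}^2\le C(\eta(f)+\rho).
$$

Parseval's identity gives $\mathcal E(f)\le\bar w(\|p\|_2^2+4\sum_{k\in T}a_k^2)$, so (8) yields the first bound in (3). The second follows from $f-f^*-(\kappa/\sigma)\xi=h-r$.

Minimizers exist, because the image of $\mathcal F_a$ in $\mathbb R^n$ is the sum of a compact set and a subspace. Their stated properties follow by setting $\eta(f)=0$ and using $\|\xi\|_{\mathcal D}=\sigma+O_P(n^{-1/2})$. ∎

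## Appendix E. Proofs in Section 6

**Proof of Theorem 3(a).** Let $P$ be the law of $(x,\xi)$, and let $P_n$ be its empirical measure. Put $R_f=\xi+f^*-f$ and

$$
\ell(f)=\|R_f\|_{L^2(P)}=\sqrt{\sigma^2+\mathcal E(f)}\ge\sigma.
$$

Write $f-f^*=t+h$, where $t$ is constant and $\hat h(0)=0$. Then $|t|\le\ell(f)/\sqrt{\underline w}$. Since $v>d/2$, the function $h$ lies in a compact subset of $L^2$ that does not depend on $n$. Hence all the unit vectors $R_f/\ell(f)$ lie in a fixed compact subset of $L^2(P)$.

Given $\varepsilon'>0$, we can therefore fix finitely many bounded unit vectors $u\in L^2(P)$ such that every $f$ satisfies $P(uR_f)\ge(1-\varepsilon')\ell(f)$ for one of them. Each $u$ defines labels with $s=1$. With $m_k$ as in the proof of Lemma 1,

$$
|(P_n-P)(uR_f)|\le\big|(P_n-P)\big(u(\xi+f^*-\widehat{f^*}(0))\big)\big|+|t|\,|(P_n-P)u|+\sum_{k\ne0}a_k\big|\langle u,e_k\rangle_{\mathcal D}-m_k\big|.
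$$

By Chebyshev's inequality, the first two terms are $O_P(n^{-1/2})\,\ell(f)$, uniformly in $f$. In the last sum, the frequencies in $H$ contribute in expectation at most

$$
n^{-1/2}\sum_{k\in H\setminus\{0\}}a_k\le C\sqrt{D/n}\to0.
$$

By Lemma 1, those in $T$ contribute at most $W(u)+\sum_{k\in T}a_k|m_k|=\kappa+o_P(1)$.

Finally, $P_n(uR_f)\le\|u\|_{\mathcal D}\sqrt{L_{\mathcal D}(f)}$ and $\|u\|_{\mathcal D}=1+o_P(1)$. Since $\ell(f)\ge\sigma$, the additive errors can be absorbed on the left:

$$
(1-\varepsilon'-o_P(1))\,\ell(f)\le(1+o_P(1))\sqrt{L_{\mathcal D}(f)}+\kappa\qquad\text{uniformly in }f.
$$

Taking $\varepsilon'$ small proves (a). ∎

**Proof of Theorem 3(b).** Theorems 1 and 2 give $\sqrt{L_{\min}}=(\sigma-\kappa)_++O_P(\sqrt\rho)$. By (a), every $f$ with $\eta(f)\le\eta_n$ satisfies $\ell(f)\le\max(\sigma,\kappa_\infty)+o_P(1)$. This is the upper bound, and it also holds for $\eta_n=0$.

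If $\kappa_\infty>\sigma$, apply Theorem 2 with $s=\kappa$. The resulting function has $\eta(f)\le L_{\mathcal D}(f)\le\eta_n$ with probability tending to one, and $\mathcal E(f)\to\kappa_\infty^2-\sigma^2$. ∎

**Proof of Theorem 3(c).** It remains to treat $\kappa_\infty>\sigma$. Fix $s\in(\sigma,\kappa_\infty)$. We construct exact interpolants whose excess risk tends to $s^2-\sigma^2$.

*Step 1: A nearly exact fit.* Since $v>3d/4$, we can choose $\vartheta>0$ with $\vartheta(2v-d)>1$ and $\vartheta(d-v)<1/2$. For this proof, take $T=\{k:n^\vartheta<|k|\le N\}$. Then, for some $b\in(0,1)$,

$$
\sum_{k\in T}a_k^2\le Cn^{-1-2b},\qquad\kappa_T\to\kappa_\infty .
$$

In particular, $T$ is a tail for large $n$. Put $t=\sqrt{s^2-\sigma^2}$, $u=\xi-t$ and

$$
f_1=f^*-f_T^*+t+\frac{s}{\kappa_T}\,g_u .
$$

By Lemma 2 and the bound $\mathbb E\|f_T^*\|_{\mathcal D}^2\le C/n$, the residual $y-f_1$ has Euclidean norm $O_P(\log n)$.

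We may add any element of $(1-s/\kappa_T)\mathcal B_T$ to $f_1$ without leaving $\mathcal F_a$, and $1-s/\kappa_T$ is bounded away from zero. It thus suffices to show that, with probability at least $1-\delta$, the image of $\mathcal B_T$ in $\mathbb R^n$ contains the centered Euclidean ball of radius $cn^{b/2}$.

*Step 2: The image contains a ball.* The image is compact and convex. Its support function at a unit vector $z\in\mathbb R^n$ equals $\sqrt n\,\|F\|_{\alpha,1}$, where $F_k=\sum_iz_i\overline{e_k(x_i)}$.

Let $\Phi=\sum_{k\in T}\alpha_ke_k$. Then $\Phi(0)\asymp1$ and $\|\Phi\|_2^2\le Cn^{-2-2b}$. Expanding the powers gives

$$
\|F\|_{\alpha,2}^2=\sum_{i,j}z_iz_j\,\Phi(x_i-x_j),\qquad
\|F\|_{\alpha,4}^4=\sum_{i,j,l,m}z_iz_jz_lz_m\,\Phi(x_i+x_j-x_l-x_m).
$$

The terms whose argument vanishes identically contribute $\Phi(0)$ to the first sum and at most $2\Phi(0)$ to the second. In every other term, some covariate has coefficient $\pm1$ or $\pm2$. Multiplication by these integers preserves Lebesgue measure on the torus. Conditioning on the other covariates therefore bounds the second moment of that value of $\Phi$ by $\bar w\|\Phi\|_2^2$.

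The Cauchy–Schwarz and Markov inequalities now give, uniformly in $z$,

$$
\|F\|_{\alpha,2}^2\ge\Phi(0)-O_P(n^{-b}),\qquad\|F\|_{\alpha,4}^4\le2\Phi(0)+O_P(n^{1-b}).
$$

By Hölder's inequality, $\|F\|_{\alpha,1}\ge\|F\|_{\alpha,2}^3/\|F\|_{\alpha,4}^2$. With probability at least $1-\delta$, the support function is thus at least $cn^{b/2}$ in every direction, as required.

The resulting interpolant $f$ satisfies $\|f-f^*-t\|_2^2\le4\sum_{k\in T}a_k^2\to0$. Hence $\mathcal E(f)\to s^2-\sigma^2$. Letting $\delta\downarrow0$ and $s\uparrow\kappa_\infty$ completes the proof. ∎
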